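# The Price of the S-Procedure: Convergence Rates of Quadratic Relaxations of Set Membership Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical ellipsoidal estimators and data-driven controllers based on the S-procedure do not use the exact membership set of a linear system. They first enclose all admissible noise sequences in an ellipsoid or in the solution set of a concave quadratic matrix inequality (QMI). This paper determines the cost of that step for every convex body of disturbances, allowing the enclosure to be optimized after the data are seen.

If the state dimension $n_x$ is at least two and the regressors are bounded, no such QMI gives a consistent set estimate, whatever the data. For i.i.d. noise with density bounded above and below, and bounded exciting regressors, the best ellipsoid converges at the least squares rate $T^{-1/2}$, while the membership set converges at rate $T^{-1}$. Under the same assumptions, exactly $n_x$ separate QMIs are needed for consistency, and exactly $d+1$ separate ellipsoids are needed to beat $T^{-1/2}$, where $d$ is the number of parameters. For stabilizable systems with $n_x\ge2$ and a nonzero state matrix, the same three regimes govern the LQR cost certified by a common quadratic Lyapunov function.

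## I. Introduction

Two methods dominate the non-asymptotic identification of a linear system $x_{t+1}=A^*x_t+B^*u_t+w_t$. Least squares estimation (LSE) has error of order $T^{-1/2}$ after $T$ samples [4]. Set membership estimation (SME) uses a known bound $w_t\in\mathbb W$ and retains every parameter compatible with it. For boxes, Li et al. [2] proved that its diameter is $\tilde O(1/T)$, and this order is optimal [3]. Xu and Li [1] extended the analysis to convex sets $\mathbb W$. They left open the rates of ellipsoidal and other tractable approximations of SME.

That question decides whether the fast rate is available in control design. The membership set has $T$ constraints, and the usual way to make it tractable is to merge them into one quadratic inequality. Optimal bounding ellipsoid (OBE) algorithms form a **scalar** inequality [5], [6]. Data-driven control by the matrix S-lemma forms a **matrix** inequality [7]–[11]. Since the multipliers can be tuned to the data, one might expect these methods to inherit the rate of SME. We show that the first loses a square root and the second does not converge.

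**Contributions.** We study all convex quadratic enclosures of the two types, including those that couple different time steps. For $n_x\ge2$ and bounded regressors, the results are as follows.

| Set used | Diameter | Excess of certified LQR cost |
|---|---|---|
| Any single QMI model | bounded away from $0$ | bounded away from $0$ |
| Best single ellipsoidal model | $T^{-1/2}$ | $T^{-1/2}$ |
| Membership set | $T^{-1}$ | $T^{-1}$ |

The first row holds for every data set. The other rows are matching upper and lower orders in probability, under Assumptions 1 and 2 below. The cost column assumes that $(A^*,B^*)$ is stabilizable and $A^*\neq0$. We also obtain three further results.

- For every $\ell_p$ ball, we determine the error floor of QMI models within a universal factor.
- We find the exact number of separate inequalities needed to overcome each of the two barriers.
- We exhibit strongly stable systems for which no QMI model certifies even quadratic stability, at any sample size.

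**Related works.** Rates for the exact membership set appear in [1], [2], [16]. For a pure location parameter and uniform noise on a convex body, Marynych and Molchanov [15] obtained the order $1/T$ and a limit law.

Bisoffi, De Persis and Tesi [9] showed that one multiplier per sample is less conservative than an energy bound. Berberich, Scherer and Allgöwer [10] developed richer multiplier classes. Kaminaga and Sasahara [11] optimize QMI enclosures of noise sets. Huang, Camlibel and van Waarde [12] show that a Frobenius-norm model encloses pointwise bounded noise more tightly than the standard QMI. These works compare or improve particular relaxations. We know of no earlier lower bound that holds for a whole class at every sample size.

Two approaches lie outside our classes: noise models that are valid only with high probability [13], and ellipsoids fitted by cuts in parameter space [14].

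**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. Diameters of sets of matrices use the spectral norm. The Frobenius diameter used in [1] is larger by a factor between $1$ and $\sqrt{n_x}$. The probability simplex in $\mathbb R^T$ is $\Delta_T$.

**Mathematical preliminaries.** We use two classical results.

*The $\pi/2$ theorem* (the little Grothendieck inequality, dual to the form in [18]). If $\Psi\succeq0$ is $T\times T$ and $M=\max_{\|h\|_\infty\le1}h^\top\Psi h$, then $\Psi\preceq\frac\pi2M\operatorname{diag}(\tau)$ for some $\tau\in\Delta_T$.

*John's theorem* [19]. Call a convex body $\mathbb W\subset\mathbb R^n$ *round* if $\mathbb W=-\mathbb W$ and its enclosing ellipsoid of least volume is a ball, say of radius $R$. Then there is a finitely valued random unit vector $v$ with $Rv\in\mathbb W$ and $\mathbb Evv^\top=I/n$. All $\ell_p$ balls are round, and every origin-symmetric convex body is round in suitable coordinates.

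## II. Problem Formulation

Let $\theta^*=(A^*,B^*)\in\mathbb R^{n_x\times n_z}$, $z_t=(x_t^\top,u_t^\top)^\top$ and $d=n_xn_z$. The data satisfy

$$x_{t+1}=\theta^*z_t+w_t,\qquad w_t\in\mathbb W,\qquad \|z_t\|\le b_z,\qquad 0\le t<T. \tag{1}$$

The known set $\mathbb W$ is compact and convex, with inradius $r>0$, circumradius $R$ and diameter $D$.

Let $X_+$, $Z$ and $Y^*$ be the matrices with columns $x_{t+1}$, $z_t$ and $w_t$. Let $\mathbb W_T$ be the set of $n_x\times T$ matrices with all columns in $\mathbb W$.

**Definition 1 (Noise models).** A *noise model* is a set $\mathcal N\supseteq\mathbb W_T$. It induces the estimate

$$\Theta(\mathcal N)=\{\theta:\ X_+-\theta Z\in\mathcal N\}. \tag{2}$$

The model is *ellipsoidal* if $\mathcal N=\{Y:q(Y)\le0\}$ for a convex, possibly degenerate, quadratic polynomial $q$. It is a *QMI model* if $\mathcal N=\{Y:F(Y)\succeq0\}$, where

$$F(Y)=S+NY^\top+YN^\top-Y\Psi Y^\top,\qquad S=S^\top,\quad \Psi\succeq0. \tag{3}$$

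The coefficients may depend on the data in any way.

The membership set is $\Theta_T=\Theta(\mathbb W_T)$, and $\theta^*\in\Theta_T\subseteq\Theta(\mathcal N)$ for every model. Each class is closed under nonnegative combinations of its defining inequalities. Applying the S-procedure to any number of models therefore produces a single model of the same class.

**Example 1 (Matrix S-procedure).** For the Euclidean ball of radius $R$ centered at $0$, and multipliers $\tau_t\ge0$, take

$$F(Y)=\sum_t\tau_t\,(R^2I-y_ty_t^\top). \tag{4}$$

Equal multipliers give the energy bound of [7], and free multipliers give the method of [9]. Full-block multipliers that are concave in $Y$ are also of the form (3).

**Example 2 (OBE algorithms).** For the same ball, the classical recursions [5], [6] maintain

$$q(Y)=\sum_t\tau_t\,(\|y_t\|^2-R^2), \tag{5}$$

together with an initial ellipsoid, which Remark 1 covers.

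**Assumptions for the probabilistic results.** Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$.

**Assumption 1 (Noise).** The $w_t$ are i.i.d., and $w_t$ is independent of $\mathcal F_t$. Their density on $\mathbb W$ lies between $\underline f/\operatorname{vol}\mathbb W$ and $\bar f/\operatorname{vol}\mathbb W$, where $0<\underline f\le\bar f<\infty$.

**Assumption 2 (Small-ball excitation [1], [4]).** There are $\sigma_z,p_z>0$ such that $\mathbb P(|g^\top z_{t+1}|\ge\sigma_z\mid\mathcal F_t)\ge p_z$ for every unit vector $g$ and every $t\ge1$.

Uniform and truncated Gaussian noises satisfy Assumption 1. The constants $c,C>0$ may depend on the dimensions, on $\mathbb W$ and $b_z$, on the constants in these assumptions and, in Section V, on $\theta^*$. They do not depend on $T$ or on the failure probability $\delta\in(0,1)$. Put

$$\epsilon_T=\log(e/\delta)/T.$$

Every statement made "with probability $1-\delta$" uses Assumptions 1 and 2, requires $T\ge C\log(e/\delta)$, and holds with at least that probability. All other statements need only (1).

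## III. The Error Floor of QMI Models

The floor depends on the largest excitation obtainable by reweighting the samples:

$$\Lambda_T=\max_{\tau\in\Delta_T}\lambda_{\min}\Big(\sum_t\tau_tz_tz_t^\top\Big)\le\frac{b_z^2}{n_z}.$$

It also depends on a geometric constant of $\mathbb W$.

**Definition 2 (Margin constant).** For $v\in\mathbb R^{n_x}$ and $w\in\mathbb W$, let $m_v(w)$ be the distance from $v^\top w$ to the nearer endpoint of the interval $v^\top\mathbb W$. Define

$$\mu=\sup_v\ \min_{w\in\mathbb W}\ \mathbb E\,m_v(w),$$

where $v$ ranges over finitely valued random unit vectors.

**Theorem 1.** *Let $n_x\ge2$. For every data set satisfying (1) with $\Lambda_T>0$,*

$$\sqrt{\frac2\pi}\,\frac{2\mu}{\sqrt{\Lambda_T}}\ \le\ \inf_{\text{QMI models }\mathcal N}\operatorname{diam}\Theta(\mathcal N)\ \le\ \frac{2R}{\sqrt{\Lambda_T}}. \tag{6}$$

*Moreover, $\mu\ge r/18$ always, and $\mu\ge(1-n_x^{-1/2})R$ if $\mathbb W$ is round. In particular, every QMI model has $\operatorname{diam}\Theta(\mathcal N)\ge r\sqrt{n_z}/(12b_z)$, for every $T$.*

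The proof is in Appendix B.

**On Inequality (6).** For round sets, the two sides differ by a factor below $4.3$. Both depend on the data only through the regressors. SME learns from disturbances that come close to $\partial\mathbb W$, but such disturbances improve a QMI estimate by at most a constant factor. For the multipliers (4), the lower bound sharpens to $2R\sqrt{(1-1/n_x)/\Lambda_T}$.

**On the margin constant.** The number $v^\top F(Y)v$ depends on the noise only through the scalars $v^\top y_t$, and the same matrix $\Psi$ serves every direction $v$. When $n_x\ge2$, each disturbance looks interior from some direction, even if it lies on $\partial\mathbb W$. The constant $\mu$ measures this effect. When $n_x=1$ we have $\mu=0$, and QMI models coincide with ellipsoidal models.

## IV. Convergence Rates of Ellipsoidal and Multiple Models

### A. A Single Ellipsoidal Model

**Theorem 2.** *Each of the following holds with probability $1-\delta$.*

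*(i) All ellipsoidal models simultaneously satisfy*

$$\operatorname{diam}\Theta(\mathcal N)\ \ge\ \frac{Dn_z}{b_z}\sqrt{\frac{\delta}{2\pi\bar fn_xT}}. \tag{7}$$

*(ii) An ellipsoidal model computed from the data by $2d$ convex programs satisfies $\operatorname{diam}\Theta(\mathcal N)\le C\sqrt{\epsilon_T}$.*

*(iii) The membership set satisfies $\operatorname{diam}\Theta_T\le C\epsilon_T$.*

The proof is in Appendix C. Part (iii) is the benchmark for the relaxations. It applies in particular to the Euclidean ball, for which [1] gives $\tilde O(T^{-2/(n_x+1)})$.

**Comparison with LSE.** Put $\sigma_w^2=\operatorname{tr}\operatorname{Cov}(w_t)/n_x$, so that $D^2\ge2n_x\sigma_w^2$. Suppose that $b_z^2$ is of order $n_z\sigma_z^2$ and that $\delta$, $\bar f$ and $p_z$ are constants. Then (7) is at least of order $(\sigma_w/\sigma_z)\sqrt{n_z/T}$. Up to logarithms, this is the LSE error bound of [4] for $\sigma_w$-sub-Gaussian noise, including its dependence on dimension.

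**Remark 1 (Initial ellipsoids).** Suppose that we add to $q(X_+-\theta Z)$ a convex quadratic in $\theta$ that is nonpositive on $\{\|\theta-\theta^*\|\le\rho_0\}$. With probability $1-\delta$, the diameter is still at least $\min\{\rho_0,c\sqrt{\delta/T}\}$; see Appendix C. Hence no choice of weights in Example 2 improves on the exponent of LSE.

### B. How Many Inequalities Are Needed

One may keep several models separate and use $\Theta^{(k)}=\Theta(\mathcal N_1)\cap\dots\cap\Theta(\mathcal N_k)$. Both barriers then have exact thresholds, which do not depend on the shape of $\mathbb W$.

**Theorem 3.**

*(i) Any $k<n_x$ QMI models satisfy $\operatorname{diam}\Theta^{(k)}\ge r^2/(500Db_z)$, for every data set.*

*(ii) With probability $1-\delta$, some $k=n_x$ QMI models satisfy $\operatorname{diam}\Theta^{(k)}\le C\epsilon_T^{1/(2n_x)}$.*

*(iii) With probability $1-\delta$, any $k\le d$ ellipsoidal models satisfy $\operatorname{diam}\Theta^{(k)}\ge c\sqrt{\delta/T}$.*

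*(iv) With probability $1-\delta$, some $k=d+1$ ellipsoidal models satisfy $\operatorname{diam}\Theta^{(k)}\le C\epsilon_T$.*

The proof is in Appendix D. The exponent in (ii) is not claimed to be optimal. Merging the models of (ii) or (iv) with scalar multipliers restores the barrier of Theorem 1 or Theorem 2, respectively.

## V. Consequences for Data-Driven Control

Direct methods optimize the multipliers together with the controller. They could select a large uncertainty set that extends only in harmless directions, so a bound on the diameter does not by itself limit their performance. This section bounds what they can certify.

**Definition 3 (Certificates).** For a gain $K$, put $L=(I,K^\top)^\top$. A pair $(P,K)$ with $P\succ0$ is a *stability certificate* for $\Theta$ if $P\succ\theta LPL^\top\theta^\top$ for all $\theta\in\Theta$. It is a *cost certificate* if

$$P\succeq I+\theta LPL^\top\theta^\top\qquad\text{for all }\theta\in\Theta. \tag{8}$$

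Let $\bar J(\Theta)$ be the infimum of $\operatorname{tr}(LPL^\top)$ over cost certificates, with $\inf\emptyset=\infty$.

The number $J^*=\bar J(\{\theta^*\})$ is the optimal LQR cost, or squared $\mathcal H_2$ norm, with identity weights. Write $\operatorname{gap}(\Theta)=\bar J(\Theta)-J^*$.

**A remedy.** The losses above disappear if the quadratic enclosure is formed after the data have been used. Compute the bounding box of $\Theta_T$ by $2d$ convex programs, in the manner of [17]. Let $\bar\theta$ be its center and $\bar r$ half the length of its diagonal, and set

$$\widehat\Theta_T=\{\theta:(\theta-\bar\theta)(\theta-\bar\theta)^\top\preceq\bar r^2I\}\supseteq\Theta_T.$$

This is a QMI in $\theta$, so the matrix S-lemma [7], [8] applies to it.

**Theorem 4.** *Let $n_x\ge2$ and let $(A^*,B^*)$ be stabilizable.*

*(i) For every data set and every QMI model, $\operatorname{gap}(\Theta(\mathcal N))\ge\dfrac{2\mu^2}{\pi b_z^2}J^*$.*

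*(ii) Each of the following bounds holds with probability $1-\delta$, where the two lower bounds also assume $A^*\ne0$:*

$$c\sqrt{\delta/T}\le\inf_{\text{ellipsoidal }\mathcal N}\operatorname{gap}(\Theta(\mathcal N))\le C\sqrt{\epsilon_T},$$

$$c\,\delta/T\le\operatorname{gap}(\Theta_T)\le\operatorname{gap}(\widehat\Theta_T)\le C\epsilon_T.$$

**Theorem 5.** *Let $n_x\ge2$ and let $\mathbb W$ be round. If $\Theta(\mathcal N)$ has a stability certificate for some QMI model $\mathcal N$, then*

$$\max_{t<T}\|x_t\|\ge\sqrt{2/\pi}\,(\sqrt{n_x}-1)\,R.$$

*For the models (4), the right side can be replaced by $\sqrt{n_x-1}\,R$.*

Both theorems are proved in Appendix E.

**Example 3 (A stable system that is never certified).** Let $w_t$ be uniform on the centered ball of radius $R$, and let $x_0=0$ and $\|A^*\|\le1/4$. Draw $u_t$ independently and uniformly from a ball small enough that $\|B^*u_t\|\le R/2$. Assumptions 1 and 2 hold, and $\|x_t\|<2R$ for all $t$.

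By Theorem 5, the multipliers (4) never certify any controller when $n_x\ge5$. No QMI model does so when $n_x\ge13$. On the same data, $\widehat\Theta_T$ certifies a cost within $O(1/T)$ of the optimum, in probability.

## VI. Conclusions and Future Directions

With bounded regressors, a single quadratic enclosure of the noise removes the advantage of SME in rate. Under Assumptions 1 and 2, the best ellipsoid has the exponent of LSE. A QMI has an error floor on every data set once $n_x\ge2$. Forming the enclosure in parameter space recovers the rate $1/T$.

The constants in Theorem 2(ii)–(iii), and in the bounds derived from them, are not optimized in the dimensions. Theorem 4 concerns the cost certified with a common quadratic Lyapunov function, not the cost the controller actually incurs. Open directions include: 1) the exact rates for $k\ge n_x$ separate QMIs; 2) parameter-dependent Lyapunov functions; 3) input-output data.

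## References

[1] H. Xu and Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," arXiv:2406.00574.

[2] Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," ICML, 2024.

[3] X. Zeng, J. Yu and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," arXiv:2503.16817.

[4] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," COLT, 2018.

[5] E. Fogel and Y. F. Huang, "On the value of information in system identification: Bounded noise case," *Automatica* 18, 1982.

[6] J. R. Deller, M. Nayeri and M. S. Liu, "Unifying the landmark developments in optimal bounding ellipsoid identification," *Int. J. Adapt. Control Signal Process.* 8, 1994.

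[7] H. J. van Waarde, M. K. Camlibel and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control* 67, 2022.

[8] H. J. van Waarde, M. K. Camlibel, J. Eising and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.* 61, 2023.

[9] A. Bisoffi, C. De Persis and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters* 154, 2021.

[10] J. Berberich, C. W. Scherer and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control* 68, 2023.

[11] T. Kaminaga and H. Sasahara, "Scalable outer approximation of Minkowski sums of matrix ellipsoids for data-driven control," arXiv:2604.15586.

[12] H. Huang, M. K. Camlibel and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557.

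[13] F. Brändle, N. Chatzikiriakos, A. Iannelli and F. Allgöwer, "Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems," arXiv:2604.00561.

[14] H. Xu and Y. Li, "Set membership estimation for stochastic linear contextual bandits," arXiv:2606.20022.

[15] A. Marynych and I. Molchanov, "Facial structure of strongly convex sets generated by random samples," arXiv:2102.10009.

[16] E.-W. Bai, H. Cho and R. Tempo, "Convergence properties of the membership set," *Automatica* 34, 1998.

[17] M. Milanese and G. Belforte, "Estimation theory and uncertainty intervals evaluation in presence of unknown but bounded errors: Linear families of models and estimators," *IEEE Trans. Autom. Control* 27, 1982.

[18] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.* 9, 1998.

[19] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

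## Appendix

**List of Contents**

- Appendix A proves two elementary lemmas.
- Appendices B, C and D prove Theorems 1, 2 and 3.
- Appendix E proves Theorems 4 and 5.

Throughout, $\gamma=\theta-\theta^*$, so that $X_+-\theta Z=Y^*-\gamma Z$.

### A. Two Elementary Lemmas

For a convex quadratic polynomial $q$, let $\|h\|_q^2$ denote its homogeneous quadratic part.

**Lemma 1.** *(i) If a finitely valued random vector $\xi$ has mean $y$ and satisfies $q(\xi)\le0$, then $\mathbb E\|\xi-y\|_q^2\le-q(y)$.*

*(ii) Let $q(y)\le0$. The chord $\{t:q(y+th)\le0\}$ is unbounded if $\|h\|_q=0$. Otherwise it is $[-t_-,t_+]$, where $t_\pm\ge0$ and $t_-t_+=-q(y)/\|h\|_q^2$. Its length is at least $2\sqrt{t_-t_+}$.*

*Proof.* Part (i) follows from $\mathbb Eq(\xi)=q(y)+\mathbb E\|\xi-y\|_q^2$. In (ii), the function $t\mapsto q(y+th)$ is either affine, or quadratic with leading coefficient $\|h\|_q^2$ and constant term $q(y)$. ∎

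**Lemma 2.** *Every two-dimensional subspace of $\mathbb R^{n_x}$ contains unit vectors $v_1,v_2,v_3$ such that $\max_jm_{v_j}(w)\ge r/6$ for all $w\in\mathbb W$.*

*Proof.* Project $\mathbb W$ orthogonally onto the subspace. The image $\mathbb W'$ contains a disc of radius $r$. Take a triangle of largest area in $\mathbb W'$, with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Replacing vertex $i$ by $w$ multiplies the area by $|\lambda_i(w)|$, so $|\lambda_i|\le1$ on $\mathbb W'$.

At any $w\in\mathbb W'$, two of the coordinates differ by at most $2/3$. Otherwise their sum would be less than $1+\frac13-\frac13=1$. So one of the three functions $\phi=\lambda_i-\lambda_j$, $i<j$, has $|\phi(w)|\le2/3$.

This $\phi$ takes the values $\pm1$ at two vertices. Also $|\phi|\le2$ on the disc, so $\|\nabla\phi\|\le2/r$. The unit vector along $\nabla\phi$ therefore has margin at least $\frac13\cdot\frac r2$ at $w$. ∎

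### B. Proof of Theorem 1

**Step 1: Bounds on $\mu$.** Choosing $v$ uniformly from the three vectors of Lemma 2 gives $\mu\ge r/18$. If $\mathbb W$ is round, take $v$ from John's theorem. Then $m_v(w)=R-|v^\top w|$, and $\mathbb E|v^\top w|\le\|w\|/\sqrt{n_x}\le R/\sqrt{n_x}$.

**Step 2: The slack at the true noise.** Fix a QMI model. Put

$$S_*=F(Y^*)\succeq0,\qquad H=Y^*\Psi-N,\qquad M=\max_{\|h\|_\infty\le1}h^\top\Psi h.$$

Expanding (3) gives

$$F(Y^*+U)=S_*-HU^\top-UH^\top-U\Psi U^\top. \tag{9}$$

Let $v\in\mathbb R^{n_x}$, and let $h\in\mathbb R^T$ satisfy $|h_t|\le m_v(w_t)$ for all $t$. By the definition of the margin, there are $Y_\pm\in\mathbb W_T$ with $(Y_\pm-Y^*)^\top v=\pm h$. Since $v^\top F(Y_\pm)v\ge0$, (9) yields

$$2|v^\top Hh|+h^\top\Psi h\le v^\top S_*v. \tag{10}$$

**Step 3: Averaging over directions.** Let $v$ be a finitely valued random unit vector with $\mu'=\min_w\mathbb Em_v(w)>0$. Given $\|h\|_\infty\le1$, define

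$$h^v_t=\mu'h_t\,\frac{m_v(w_t)}{\mathbb Em_v(w_t)}.$$

Then $|h^v_t|\le m_v(w_t)$ and $\mathbb Eh^v=\mu'h$. Jensen's inequality and (10) give $\mu'^2h^\top\Psi h\le\mathbb E\,v^\top S_*v$. Taking the supremum over $h$ and the law of $v$, or using John's vector in the round case, we obtain

$$\|S_*\|\ge\mu^2M,\qquad\text{and}\qquad\operatorname{tr}S_*\ge(\sqrt{n_x}-1)^2R^2M\ \text{ if $\mathbb W$ is round}. \tag{11}$$

By the $\pi/2$ theorem, for some $\tau\in\Delta_T$,

$$V:=Z\Psi Z^\top\preceq\frac\pi2M\sum_t\tau_tz_tz_t^\top. \tag{12}$$

**Step 4: The lower bound.** Suppose first that $Vg=0$ for some $g\ne0$. Put $b=HZ^\top g$ if this vector is nonzero, and let $b$ be any nonzero vector otherwise. By (9), $F(Y^*-tbg^\top Z)\succeq S_*$ for $t\ge0$. So $\Theta(\mathcal N)$ contains the ray $\theta^*+tbg^\top$.

Now let $V\succ0$, so that $M>0$. Put $\hat\gamma=HZ^\top V^{-1}$ and $\hat S=S_*+\hat\gamma V\hat\gamma^\top\succeq S_*$. Completing the square in (9) gives

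$$\Theta(\mathcal N)-\theta^*=\{\gamma:(\gamma-\hat\gamma)V(\gamma-\hat\gamma)^\top\preceq\hat S\}. \tag{13}$$

Take a top unit eigenvector $v$ of $\hat S$ and a bottom unit eigenvector $g$ of $V$. Both points $\hat\gamma\pm tvg^\top$ belong to (13) when $t^2=\|\hat S\|/\lambda_{\min}(V)$. By (11) and (12), $t^2\ge2\mu^2/(\pi\Lambda_T)$. This proves the left side of (6). The last claim of the theorem follows from $\mu\ge r/18$ and $\Lambda_T\le b_z^2/n_z$.

For (4), normalized so that $\tau\in\Delta_T$, we have directly

$$\operatorname{tr}S_*\ge(n_x-1)R^2,\qquad V=\sum_t\tau_tz_tz_t^\top. \tag{14}$$

In that case $t^2\ge(1-1/n_x)R^2/\Lambda_T$.

**Step 5: The upper bound.** Let $\tau$ attain $\Lambda_T$, and let $w^\circ$ be the circumcenter of $\mathbb W$. Use the model

$$\sum_t\tau_t(y_t-w^\circ)(y_t-w^\circ)^\top\preceq R^2I.$$

Any two parameters in the induced set satisfy $\|(\theta-\theta')Z\operatorname{diag}(\tau)^{1/2}\|\le2R$. Hence $\|\theta-\theta'\|\le2R/\sqrt{\Lambda_T}$. ∎

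### C. Proof of Theorem 2

**Step 1: Deep samples.** Fix $w^\circ\in\mathbb W$ and $s\in(0,1)$. Call sample $t$ *deep* if $w_t\in sw^\circ+(1-s)\mathbb W$. By Assumption 1, a sample fails to be deep with probability at most $\bar f(1-(1-s)^{n_x})\le\bar fn_xs$.

Let $U$ be a matrix whose columns $U_t$ vanish at samples that are not deep and satisfy $w^\circ\pm U_t\in\mathbb W$. Every ellipsoidal model then satisfies

$$s\|U\|_q^2\le-q(Y^*). \tag{15}$$

To see this, write $Y^*=sY_0+(1-s)Y_1$ with $Y_0,Y_1\in\mathbb W_T$. Here $Y_0$ has column $w^\circ$ at deep samples, and both matrices agree with $Y^*$ at the other samples. Let $\xi$ equal $Y_1$ with probability $1-s$, and $Y_0\pm U$ with probability $s/2$ each. Then $\xi\in\mathbb W_T$, $\mathbb E\xi=Y^*$ and $\mathbb E\|\xi-Y^*\|_q^2\ge s\|U\|_q^2$. Lemma 1(i) gives (15).

**Step 2: Proof of (i).** Let $w^\circ\pm\frac D2u$ be the endpoints of a diameter of $\mathbb W$. Take $T\ge n_z$ and $s=\delta n_z/(2\bar fn_xT)$. By Markov's inequality, with probability at least $1-\delta$, at most $n_z/2$ samples fail to be deep.

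If $h$ is supported on the deep samples and $\|h\|_\infty\le1$, then (15) gives $\|uh^\top\|_q^2\le4|q(Y^*)|/(sD^2)$. By the $\pi/2$ theorem, there is a probability vector $\tau$ such that every $h$ supported on the deep samples satisfies

$$\|uh^\top\|_q^2\le\frac{2\pi|q(Y^*)|}{sD^2}\sum_t\tau_th_t^2.$$

The vectors orthogonal to the regressors of all non-deep samples form a subspace of dimension at least $n_z/2$. A trace bound shows that it contains a unit vector $g$ with $\sum_t\tau_t(g^\top z_t)^2\le2b_z^2/n_z$.

Apply the last display with $h=Z^\top g$. By Lemma 1(ii), the chord of $\Theta(\mathcal N)$ through $\theta^*$ in direction $ug^\top$ has length at least $(D/b_z)\sqrt{sn_z/\pi}$. This is (7).

**Step 3: A half-ball inside every ellipsoidal estimate.** Now let $w^\circ$ be the center of an inscribed ball of radius $r$, and let $s=\delta/(\bar fn_xT)$. With probability at least $1-\delta$, all samples are deep.

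If $\|\gamma\|\le r\sqrt s/b_z$, then (15) with $U=\gamma Z/\sqrt s$ gives $\|\gamma Z\|_q^2\le-q(Y^*)$. Write $q(Y^*-\gamma Z)=q(Y^*)+\varphi_q(\gamma)+\|\gamma Z\|_q^2$, with $\varphi_q$ linear. For all ellipsoidal models we obtain

$$\Theta(\mathcal N)-\theta^*\supseteq\{\gamma:\|\gamma\|\le r\sqrt s/b_z,\ \varphi_q(\gamma)\le0\}. \tag{16}$$

On the same event, $\mathbb W$ contains the ball of radius $rs$ about each $w_t$. Hence

$$\Theta_T-\theta^*\supseteq\{\gamma:\|\gamma\|\le rs/b_z\}. \tag{17}$$

For an added quadratic $q_0$ as in Remark 1, Lemma 1(i) gives $\|\gamma\|_{q_0}^2\le-q_0(\theta^*)$ whenever $\|\gamma\|\le\rho_0$. Adding this to the inequality for $q$ shows that the combined set contains a half-ball of radius $\min\{\rho_0,r\sqrt s/b_z\}$. This proves the remark.

**Step 4: Membership sets with a slightly enlarged bound.** The next two lemmas are used in two settings.

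- For the full system (1), put $p=1$.
- For a single row of (1), put $p=n_x$. Then $w_t$ denotes one noise coordinate, $\mathbb W$ is its range, and $\gamma$ is a row vector. The numbers $r$ and $D$ keep their values.

The covering argument follows the approach of [1], [2].

**Lemma 3.** *There are deterministic numbers $\alpha=C\epsilon_T^{1/p}$ and $\rho=c\alpha$ such that, with probability $1-\delta$,*

$$\operatorname{dist}(w_t-\gamma z_t,\mathbb W)\le\rho\ \text{ for all }t\quad\Longrightarrow\quad\|\gamma\|_F\le\alpha. \tag{18}$$

*Proof.* We first show that, for some $c_1>0$,

$$\mathbb P\Big(\operatorname{dist}(w_t+u,\mathbb W)\ge\frac{r\|u\|}{4D}\Big)\ge c_1\|u\|^p\qquad\text{for }0<\|u\|\le r. \tag{19}$$

For the full system, place the center of an inscribed ball at the origin and let $e=u/\|u\|$. For each $y\perp e$ with $\|y\|\le r/2$, let $y^+=y+\lambda e$ be the last point of $\mathbb W$ on this ray. Then $r/2\le\lambda\le D$. An outer unit normal $\nu$ at $y^+$ has $\nu^\top y^+\ge r$, so $\nu^\top e\ge r/(2D)$.

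Every $w$ on the segment from $y^+-u/2$ to $y^+$ lies in $\mathbb W$ and satisfies $\nu^\top(w+u-y^+)\ge r\|u\|/(4D)$. The union of these segments has volume equal to a positive constant times $\|u\|$. This proves (19) with $p=1$.

For one coordinate, take a point of the original body at which that coordinate is extreme in the direction of $u$. Shrink the body toward this point by the factor $|u|/(2D)$. The copy has probability at least $\underline f(|u|/2D)^{n_x}$, and on it the distance in (19) is at least $|u|/2$. This proves (19) with $p=n_x$.

Put $a=\sigma_z/\sqrt{n_x}$ and $\kappa=ra/(4D)$, and let $\alpha\le r/b_z$. Choose a finite $\kappa/(2b_z)$-net $\{\gamma_i\}_{i\le N_0}$ of the unit Frobenius sphere. Each $\gamma_i$ has a row of norm at least $n_x^{-1/2}$. By Assumption 2 and (19), for $t\ge2$,

$$\mathbb P\big(\operatorname{dist}(w_t-\alpha\gamma_iz_t,\mathbb W)\ge\kappa\alpha\ \big|\ \mathcal F_{t-1}\big)\ge p_zc_1(a\alpha)^p.$$

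This event belongs to $\mathcal F_{t+1}$. For $T\ge3$ there are at least $T/4$ even times in $[2,T-1]$. Conditioning successively along them, we find that every $i$ has a time at which the event occurs, except with probability

$$N_0\exp\big(-p_zc_1(a\alpha)^pT/4\big).$$

This is at most $\delta$ for $\alpha=C\epsilon_T^{1/p}$. The lower bound on $T$ ensures $\alpha\le r/b_z$.

On the good event, every $\gamma$ with $\|\gamma\|_F=\alpha$ has a residual at distance at least $\kappa\alpha/2$ from $\mathbb W$. Take $\rho=\kappa\alpha/3$. The set defined by the left side of (18) is convex, contains $0$, and misses the sphere of radius $\alpha$. This proves (18). ∎

Part (iii) of Theorem 2 follows from Lemma 3 with $p=1$.

**Step 5: Merging constraints.** Put $\omega=D\alpha/\rho$, which is a constant.

**Lemma 4.** *Assume (18). For each $\chi$ with $\|\chi\|_F=1$, one convex program in the data gives an affine function $\ell_\chi$ such that*

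$$0\le\ell_\chi\le\omega\ \text{ on }\mathbb W_T,\qquad\ell_\chi(Y^*-\gamma Z)=a_\chi-\langle\chi,\gamma\rangle,\qquad0\le a_\chi\le\alpha. \tag{20}$$

*Proof.* Let $\mathcal K$ be the convex set of matrices $U$ with $\operatorname{dist}(w_t+U_t,\mathbb W)\le\rho$ for all $t$. It has $0$ in its interior. By (18), the map $\gamma\mapsto-\gamma Z$ is injective, and the linear functional $-\gamma Z\mapsto\langle\chi,\gamma\rangle$ is at most $\alpha$ on the part of its domain lying in $\mathcal K$.

The Hahn–Banach theorem extends it to a functional $\langle G,\cdot\rangle$ that is at most $\alpha$ on all of $\mathcal K$. In terms of the columns $g_t$ of $G$, this means

$$GZ^\top=-\chi,\qquad\sum_t\Big(\max_{w\in\mathbb W}g_t^\top(w-w_t)+\rho\|g_t\|\Big)\le\alpha.$$

We may take $G$ to minimize this sum subject to $GZ^\top=-\chi$. Replacing $w_t$ by $x_{t+1}$ changes the objective by a constant, so the minimizer can be found from the data.

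Define $\ell_\chi(Y)=\sum_t\max_{w\in\mathbb W}g_t^\top(w-y_t)$. On $\mathbb W_T$ it lies between $0$ and $D\sum_t\|g_t\|\le\omega$. The rest of (20) follows from the last display. ∎

**Step 6: Proof of (ii).** Let $\chi_1,\dots,\chi_d$ be the standard basis of the parameter space, and write $a_j^\pm=a_{\pm\chi_j}$. By (20), the convex quadratic

$$q=\sum_{\chi\in\{\pm\chi_1,\dots,\pm\chi_d\}}\ell_\chi(\ell_\chi-\omega) \tag{21}$$

is nonpositive on $\mathbb W_T$. Let $\bar\gamma$ have coordinates $(a_j^+-a_j^-)/2$. Then

$$q(Y^*-\gamma Z)=\sum_j\big[(a_j^+-\gamma_j)^2+(a_j^-+\gamma_j)^2-\omega(a_j^++a_j^-)\big]\ge2\|\gamma-\bar\gamma\|_F^2-2d\omega\alpha, \tag{22}$$

where $\gamma_j=\langle\chi_j,\gamma\rangle$. Hence $\operatorname{diam}\Theta(\mathcal N)\le2\sqrt{d\omega\alpha}\le C\sqrt{\epsilon_T}$. ∎

### D. Proof of Theorem 3

**Step 1: Local structure of a QMI model.** The next lemma shows that a QMI can be nearly tight in only one state direction.

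**Lemma 5.** *Let $n_x\ge2$ and fix a QMI model. Let $v$ be a unit eigenvector for the smallest eigenvalue of $S_*$. If $u\perp v$ is a unit vector, $v^\top Hh=0$ and $\|h\|_\infty\le r^2/(1000D)$, then $Y^*+uh^\top\in\mathcal N$.*

*Proof.* Replacing $S$ by $S+\eta I$ leaves $v$ and $H$ unchanged. Letting $\eta\downarrow0$ at the end, we may assume $S_*\succ0$. Rescale $F$ so that the second smallest eigenvalue of $S_*$ is $1$. Form $\tilde S$ by raising the eigenvalue at $v$ to $1$. Then $\tilde S\succeq I$ and $\tilde S\succeq S_*$, and $\tilde S$ is the identity on the span of the two lowest eigenvectors.

Apply Lemma 2 to this plane. Partition the samples into $I_1,I_2,I_3$ so that $m_{v_j}(w_t)\ge r/6$ on $I_j$.

Put $\zeta=r/(12D)\le1/24$, and let $y^\top\tilde Sy\le\zeta^2$, so that $\|y\|\le\zeta$. The margin is $D$-Lipschitz in its direction, so $m_{v_j\pm y}(w_t)\ge r/12$ on $I_j$. Also

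$$(v_j\pm y)^\top S_*(v_j\pm y)\le(1+\zeta)^2\le2.$$

Let $h'$ be supported on $I_j$, with $\|h'\|_\infty\le r/12$. By (10), $|(v_j\pm y)^\top Hh'|\le1$, and hence $|y^\top Hh'|\le1$. Maximizing over $y$ gives $\|\tilde S^{-1/2}Hh'\|\le1/\zeta$. Applying (10) to $v_j$ itself gives $h'^\top\Psi h'\le1$.

Split $h$ into its three parts and use homogeneity:

$$\|\tilde S^{-1/2}Hh\|\le\frac{432D}{r^2}\|h\|_\infty\le0.432,\qquad\sqrt{h^\top\Psi h}\le\frac{36}{r}\|h\|_\infty\le0.018.$$

By (9),

$$F(Y^*+uh^\top)=S_*-Hhu^\top-u(Hh)^\top-(h^\top\Psi h)\,uu^\top.$$

Both $u$ and $Hh$ lie in $v^\perp$, where $S_*=\tilde S$, and $\|\tilde S^{-1/2}u\|\le1$. After multiplication by $\tilde S^{-1/2}$ on both sides, the perturbation has norm at most $2(0.432)+0.018^2<1$. Therefore $F(Y^*+uh^\top)\succeq0$. ∎

**Step 2: Proof of (i).** Let $v^{(j)}$ and $H^{(j)}$ correspond to model $j$. Since $k<n_x\le n_z$, there are unit vectors $u$ and $g$ with $u\perp v^{(j)}$ and $v^{(j)\top}H^{(j)}Z^\top g=0$ for every $j$. By Lemma 5, both points $\theta^*\pm\frac{r^2}{1000Db_z}ug^\top$ belong to $\Theta^{(k)}$.

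**Step 3: Proof of (ii).** Apply Lemmas 3 and 4 to each row $i$, with failure probability $\delta/n_x$. Construction (21) gives a convex quadratic $q_i$ of the $i$th row of $Y$ that is nonpositive on $\mathbb W_T$.

Write $\omega\alpha-q_i(y)=s_i+2b_i^\top y-y^\top\Psi_iy$. In (3), take

$$\Psi=\Psi_i,\qquad N=e_ib_i^\top,\qquad S=s_ie_ie_i^\top+\lambda(I-e_ie_i^\top).$$

On $\mathbb W_T$, the $(i,i)$ entry of $F$ is at least $\omega\alpha>0$, and all terms not involving $\lambda$ are bounded. By a Schur complement, $F\succeq0$ on $\mathbb W_T$ for large $\lambda$. So $F$ defines a QMI model.

This model implies $q_i\le\omega\alpha$. By (22), it confines row $i$ of $\theta$ to a ball of radius $C\sqrt\alpha$, where $\alpha=C\epsilon_T^{1/n_x}$. Intersecting over the $n_x$ rows proves (ii).

**Step 4: Proof of (iii).** Work on the event of (16). Given $k\le d$ linear functionals on $\mathbb R^d$, some nonzero $\gamma$ annihilates the first $k-1$. After a possible change of sign, the last is nonpositive at $\gamma$. So all $k$ half-balls contain a common segment of length $r\sqrt s/b_z=c\sqrt{\delta/T}$.

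**Step 5: Proof of (iv).** Work on the event (18) for the full system. Let $\chi_0,\dots,\chi_d$ be the unit vertices of a regular simplex centered at $0$. Each inequality $\ell_{\chi_j}(\ell_{\chi_j}-\omega)\le0$ is an ellipsoidal model, and by (20) it implies $\langle\chi_j,\gamma\rangle\le\alpha$. Together these inequalities confine $\gamma$ to a regular simplex of inradius $\alpha$. Hence $\|\gamma\|_F\le d\alpha\le C\epsilon_T$. ∎

### E. Proofs of Theorems 4 and 5

For a certificate $(P,K)$, put $\Xi=LPL^\top$ and $A_K=A^*+B^*K$. Let $P'=P-I$ for a cost certificate and $P'=P$ for a stability certificate. Define

$$E=P'-A_KPA_K^\top\succeq0.$$

The matrix $A_K$ is Schur stable. The true cost of $K$ is $J(K)=\operatorname{tr}(LP_KL^\top)$, where $P_K=\sum_{j\ge0}A_K^j(A_K^j)^\top$. For a cost certificate, $P=\sum_jA_K^j(I+E)(A_K^j)^\top\succeq P_K+E$. Hence

$$\operatorname{tr}\Xi\ge J(K)+\operatorname{tr}E. \tag{23}$$

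**Step 1: Comparing two chords.** Suppose that $(P,K)$ is a certificate for $\Theta(\mathcal N)$, where $\mathcal N$ is a QMI model. Then $M>0$. Otherwise $V=0$, and Step 4 of Appendix B with $g=e_1$ gives a ray in $\Theta(\mathcal N)$ along which $\theta L$ is unbounded.

We claim that

$$(v^\top Ev)(g^\top Vg)\ge(v^\top S_*v)(g^\top\Xi g)\qquad\text{for all }v,g. \tag{24}$$

Replacing $V$ by $V+\eta I$ in the inequality for $\gamma$ only shrinks the feasible set. Letting $\eta\downarrow0$, it suffices to treat $V\succ0$, so that (13) applies. We may also assume that both factors on the right of (24) are positive. For $y\in\mathbb R^{n_z}$, define

$$q_1(y)=(y-\hat\gamma^\top v)^\top V(y-\hat\gamma^\top v)-v^\top\hat Sv,$$

$$q_2(y)=(\theta^{*\top}v+y)^\top\Xi\,(\theta^{*\top}v+y)-v^\top P'v.$$

Suppose $q_1(y)\le0$, and put

$$\gamma=\hat\gamma+\frac{\hat Sv\,(y-\hat\gamma^\top v)^\top}{v^\top\hat Sv}.$$

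This matrix belongs to (13), because $\hat Svv^\top\hat S\preceq(v^\top\hat Sv)\hat S$. It satisfies $\gamma^\top v=y$, so the certificate gives $q_2(y)\le0$.

Thus the chord of $q_1$ through $0$ in direction $g$ lies inside the corresponding chord of $q_2$. Since $q_1(0)=-v^\top S_*v$ and $q_2(0)=-v^\top Ev$, Lemma 1(ii) gives (24).

**Step 2: Proof of Theorem 4(i).** Sum (24) over orthonormal bases for $v$ and $g$ to get $\operatorname{tr}E\cdot\operatorname{tr}V\ge\operatorname{tr}S_*\cdot\operatorname{tr}\Xi$. By (11) and (12),

$$\operatorname{tr}E\ge\frac{2\mu^2}{\pi b_z^2}\operatorname{tr}\Xi.$$

Now use (23) and $\operatorname{tr}\Xi\ge J(K)\ge J^*$.

**Step 3: Proof of Theorem 5.** This time let $g$ range only over the first $n_x$ coordinate vectors. The corresponding block of $\Xi$ is $P$. By (11), (12) and (24),

$$\operatorname{tr}E\cdot\frac\pi2M\max_{t<T}\|x_t\|^2\ge(\sqrt{n_x}-1)^2R^2M\operatorname{tr}P.$$

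Since $\operatorname{tr}E\le\operatorname{tr}P$, the first claim follows. For the models (4), use (14) in place of (11) and (12).

**Step 4: Lower bounds in Theorem 4(ii).** Suppose that $\Theta-\theta^*$ contains $\{\gamma:\|\gamma\|\le\varepsilon,\ \varphi(\gamma)=0\}$ for a linear functional $\varphi$. By (16) and (17), with probability $1-\delta$ this holds with $\varepsilon=c\sqrt{\delta/T}$ for all ellipsoidal estimates, and with $\varepsilon=c\delta/T$ for $\Theta_T$.

Let $(P,K)$ be a cost certificate for $\Theta$. Since $P\succeq I$, we have $\|\theta^*\Xi\|=\|A_KPL^\top\|\ge\|A_K\|$. Choose a unit vector $g$ such that $b=\theta^*\Xi g$ has $\|b\|\ge\|A_K\|$. Since $n_x\ge2$, there is a unit vector $u$ with $\varphi(ug^\top)=0$.

Applying (8) at $\theta^*\pm\varepsilon ug^\top$ gives $E\succeq\pm\varepsilon(ub^\top+bu^\top)$. The matrix in parentheses has norm at least $\|b\|$, so $\operatorname{tr}E\ge\varepsilon\|A_K\|$. By (23),

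$$\operatorname{gap}(\Theta)\ge\min\{\varepsilon,1\}\,\inf_K\big\{J(K)-J^*+\|A_K\|\big\},$$

where $K$ ranges over stabilizing gains.

It remains to show that the infimum is positive. Let $\Pi$ be the stabilizing Riccati solution and $K^*$ the optimal gain. The standard LQR identities are

$$J(K)-J^*=\operatorname{tr}\big[(K-K^*)^\top(I+B^{*\top}\Pi B^*)(K-K^*)P_K\big]\ge\|K-K^*\|_F^2$$

and $A_{K^*}=(I+B^*B^{*\top}\Pi)^{-1}A^*$. A zero infimum would force $A_{K^*}=0$, which is impossible when $A^*\neq0$.

**Step 5: Upper bounds in Theorem 4(ii).** Let $\theta^*\in\Theta$ and $\operatorname{diam}\Theta\le\varepsilon\le1$, and take $K=K^*$. For a constant $C'$ depending only on $\theta^*$,

$$P_K-\theta LP_KL^\top\theta^\top\succeq(1-C'\varepsilon)I\qquad\text{for all }\theta\in\Theta.$$

If $C'\varepsilon\le1/2$, then $(P_K/(1-C'\varepsilon),K)$ is a cost certificate, and $\operatorname{gap}(\Theta)\le2C'J^*\varepsilon$.

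Apply this to the model of Theorem 2(ii). Apply it also to $\widehat\Theta_T$, whose diameter is at most $\sqrt d\operatorname{diam}\Theta_T\le C\epsilon_T$ by Theorem 2(iii). Finally, $\operatorname{gap}(\Theta_T)\le\operatorname{gap}(\widehat\Theta_T)$ by inclusion. ∎
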